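# A Single Knapsack Reduction for Four Assignment Problems in Inventory Routing

Claude

*Autonomous unpublished manuscript*

The hybrid heuristic of Archetti, Bertazzi, Hertz, and Speranza improves a feasible inventory routing plan by solving a route assignment problem and a customer assignment problem, under either the order-up-to-level or the maximum-level policy. Those authors proved that the four resulting problems are NP-hard, with a different reduction for each policy. We give one short proof for all four. From an arbitrary knapsack instance we build a single two-period instance, with zero holding costs and metric transportation costs, on which the sets of visits that can be cancelled are exactly the feasible knapsack packings. Demand in this instance varies over time. A small change of the data, depending on the policy, covers time-constant demand as well.

*Key words*: inventory routing problem; computational complexity; knapsack problem; integer programming

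## 1. Introduction

In an inventory routing problem (IRP), a supplier decides when to visit its customers, how much to deliver, and which routes to drive. The subject goes back to the work of Bell et al. (1983) on industrial gases; see Coelho et al. (2014) for a survey. Most IRPs contain the traveling salesman problem, but routing is not their only source of difficulty. Hardness results are also known for variants in which routing is easy (see, e.g., Baller et al. 2020, Bosman et al. 2017, Jiao and Ravi 2019) and for related lot-sizing problems (see, e.g., Akbalik et al. 2015, Bitran and Yanasse 1982, Florian et al. 1980).

Archetti et al. (2012) introduced two mixed-integer programs (MIPs) that reoptimize a given plan without resequencing its routes. Each has an order-up-to-level (OU) version and a maximum-level (ML) version. Their main theoretical result, Theorems 1 and 2 of that paper, is that all four are NP-hard. Their proof, the only earlier one we know, has three parts. A padding argument shows that the knapsack problem stays hard when its capacity is at least two-thirds of the total weight. This restricted problem is reduced to the OU models by describing their optimal solutions and computing the holding costs. Finally, the partition problem is reduced to the ML models through another instance, in which large transportation savings are weighed against holding costs to rule out split deliveries.

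We replace the three parts by one reduction. It starts from the unrestricted knapsack problem, uses the same instance for the four models, and needs neither a property of optimal solutions nor a computation of holding costs. The idea is to let each customer consume its entire storage capacity in the last period. Its storage must then be filled in that period under either policy. Consequently, cancelling an earlier visit shifts a known quantity onto the last route, and the spare capacity of that route is the knapsack.

From Archetti et al. (2012) we keep the use of the knapsack problem and the outer form of the instance: two periods, one customer per item, and two routes that both visit everyone. Encoding item values as fixed charges is a classical device in lot sizing (Florian et al. 1980). Our transportation costs form a star metric, a standard way to make routing trivial (see, e.g., Bosman et al. 2017).

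We recall the IRP in §2 and the MIPs in §3. The proof is in §4, and §5 concludes.

## 2. Problem Description

We follow the model of Archetti et al. (2012). A supplier $0$ serves the customers $\mathcal M=\{1,\dots,n\}$ at the times $\mathcal T=\{1,\dots,H\}$, using one vehicle of capacity $C$ and at most one route per period. Let $\mathcal T'=\mathcal T\cup\{H+1\}$. Traveling between $i$ and $j$ costs $c_{ij}=c_{ji}$. The supplier starts with $B_0$ units and produces $r_{0t}$ units at time $t$. Customer $i$ starts with $I_{i0}$ units, can store $U_i$ units, and consumes $r_{it}$ units at time $t$. The unit holding costs are $h_0,h_1,\dots,h_n$.

Write $x_{it}$ for the quantity delivered to $i$ at time $t$. Write $B_t$ and $I_{it}$ for the inventories of the supplier and of customer $i$ at the start of period $t$. For all $i\in\mathcal M$ and $t\in\mathcal T$, these variables satisfy

$$B_1=B_0,\qquad B_{t+1}=B_t+r_{0t}-\sum_{j\in\mathcal M}x_{jt}, \tag{1}$$

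$$I_{i1}=I_{i0},\qquad I_{i,t+1}=I_{it}+x_{it}-r_{it}, \tag{2}$$

$$\sum_{j\in\mathcal M}x_{jt}\le B_t,\qquad \sum_{j\in\mathcal M}x_{jt}\le C, \tag{3}$$

$$I_{it}+x_{it}\le U_i, \tag{4}$$

$$x_{it}\ge0,\qquad I_{i\tau}\ge 0,\quad B_\tau\ge0\quad(\tau\in\mathcal T'). \tag{5}$$

The ML policy puts no other condition on the quantities. The OU policy also requires every delivery to fill the customer's storage:

$$U_i\theta_{it}-I_{it}\le x_{it}\le U_i\theta_{it},\qquad \theta_{it}\in\{0,1\}. \tag{6}$$

The cost of a plan is the cost of its routes plus the holding cost

$$F=\sum_{t\in\mathcal T'}\Bigl(h_0B_t+\sum_{i\in\mathcal M}h_iI_{it}\Bigr).$$

## 3. Two MIPs

The input of each MIP is an IRP instance together with a feasible solution $s$, called the incumbent. Both MIPs contain (1)–(5), and their OU versions also contain (6). Each constraint below is imposed for all values of its free indices.

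The *route assignment problem* may move the routes of $s$ to other periods and remove customers from them. Let $\mathcal R$ be the set of these routes, and let $\sigma_{ik}$ be $1$ if route $k$ visits $i$ and $0$ otherwise. If $j$ and $\ell$ are the two neighbors of $i$ on route $k$, the saving for removing $i$ is $\Delta_{ik}=c_{ji}+c_{i\ell}-c_{j\ell}$. The binary variable $w_{ik}$ records this removal, and the binary variable $z_{kt}$ records that route $k$ is assigned to time $t$. The problem is to minimize $F-\sum_{i,k}\Delta_{ik}w_{ik}$ under the additional constraints

$$\sum_{t\in\mathcal T}z_{kt}\le1,\qquad \sum_{k\in\mathcal R}z_{kt}\le1, \tag{7}$$

$$x_{it}\le U_i\sum_{k\in\mathcal R}\sigma_{ik}z_{kt}, \tag{8}$$

$$x_{it}\le U_i\,[\,2-\sigma_{ik}(z_{kt}+w_{ik})\,], \tag{9}$$

$$w_{ik}\le\sigma_{ik}\sum_{t\in\mathcal T}z_{kt}. \tag{10}$$

The *customer assignment problem* leaves every route in its period, so $\sigma$, $\Delta$, and $w$ are indexed by time. Besides removals it allows insertions. The binary variable $v_{it}$ records that $i$ is added to the route of time $t$, at the cheapest insertion cost $\Gamma_{it}$. The problem is to minimize $F-\sum_{i,t}\Delta_{it}w_{it}+\sum_{i,t}\Gamma_{it}v_{it}$ under the additional constraints

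$$v_{it}\le1-\sigma_{it},\qquad w_{it}\le\sigma_{it}, \tag{11}$$

$$x_{it}\le U_i(\sigma_{it}-w_{it}+v_{it}). \tag{12}$$

## 4. Complexity Results

An instance of the *knapsack problem* consists of $n\ge2$ items with positive integer weights $a_i$ and values $p_i$, and a positive integer capacity $K$. For a set $S$ of items, write $a(S)=\sum_{i\in S}a_i$ and $p(S)=\sum_{i\in S}p_i$. Computing $\max\{p(S):a(S)\le K\}$ is NP-hard (Karp 1972, Garey and Johnson 1979). We use no other external result.

**Theorem 1.** *Under each of the policies OU and ML, the route assignment problem and the customer assignment problem are NP-hard. This holds even if $H=2$, all holding costs are zero, and the transportation costs satisfy the triangle inequality.*

**Proof.** Take a knapsack instance and let $A=\sum_i a_i$. Create one customer per item, let $H=2$, and set

$$I_{i0}=r_{i1}=a_i,\qquad U_i=r_{i2}=2a_i,\qquad C=A+K.$$

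The supplier starts with $B_0=2A$ and produces nothing. All holding costs are zero. With $p_0=0$, let $c_{ij}=p_i+p_j$ for $i\ne j$. These costs satisfy the triangle inequality.

The incumbent $s$ drives the route $(0,1,\dots,n,0)$ in both periods and delivers $a_i$ to customer $i$ each time. Each delivery fills the storage, no stockout occurs, and both loads equal $A$. Thus $s$ is feasible under both policies. No insertion is possible, by (11), and every removal of $i$ saves

$$(p_j+p_i)+(p_i+p_\ell)-(p_j+p_\ell)=2p_i .$$

We show that, in each of the four MIPs, the objective values of the feasible solutions are exactly the numbers $-2p(S)$ with $a(S)\le K$.

*From a feasible solution to a packing.* By (2), we have $I_{i2}=x_{i1}$ and $I_{i3}=x_{i1}+x_{i2}-2a_i$. Since $I_{i3}\ge0$, and $x_{i1}\le a_i$ by (4),

$$x_{i2}\ \ge\ 2a_i-x_{i1}\ \ge\ a_i\ >\ 0. \tag{13}$$

If $i$ is removed from a route, then that route is assigned to some time $t$, and $x_{it}=0$. This follows from (10) and (9) in the first MIP and from (12) in the second. By (13), $t=1$. At most one route is assigned to time $1$, so all removals are from the same route. If $S$ is the set of removed customers, the objective value is therefore $-2p(S)$. Moreover, (13) gives $x_{i2}\ge2a_i$ for $i\in S$ and $x_{i2}\ge a_i$ for $i\notin S$. Hence

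$$A+a(S)\ \le\ \sum_{i\in\mathcal M}x_{i2}\ \le\ C=A+K,$$

that is, $a(S)\le K$.

*From a packing to a feasible solution.* Let $a(S)\le K$. Leave both routes in their periods, remove the customers of $S$ from the first route, and deliver

$$(x_{i1},x_{i2})=\begin{cases}(0,\,2a_i)&\text{if } i\in S,\\ (a_i,\,a_i)&\text{if } i\notin S.\end{cases}$$

Deliveries occur exactly at the remaining visits and do not exceed $U_i$, so (7)–(10), respectively (11)–(12), hold. Each of these visits fills the storage, and $I_{i2}=x_{i1}\ge0$ and $I_{i3}=0$. The loads $A-a(S)$ and $A+a(S)$ are at most $C$ and sum to $B_0$. Thus (1)–(6) hold, with $\theta_{it}=1$ exactly when $x_{it}>0$. The solution is feasible under both policies and has value $-2p(S)$.

Each MIP therefore has optimal value $-2\max\{p(S):a(S)\le K\}$. The construction takes polynomial time, and the theorem follows. □

**Remark (time-constant demand).** The theorems of Archetti et al. (2012) do not restrict the demands, but the instances in their proofs have $r_{i1}=r_{i2}$. Our argument also covers this case. Let $q=1$ for the ML policy and $q=2$ for the OU policy. Keep the costs and routes, and set

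$$I_{i0}=r_{i1}=r_{i2}=2a_i,\qquad U_i=3a_i,\qquad C=qA+K,\qquad B_0=3A.$$

As before, $x_{i1}\le a_i$, $I_{i2}=x_{i1}$, and (13) holds. Under the OU policy, $x_{i2}>0$ and (6) further give $x_{i2}\ge3a_i-x_{i1}$. So for either policy,

$$x_{i2}\ge(q+1)a_i-x_{i1}\ge qa_i.$$

Removing $S$ thus forces a second load of at least $qA+a(S)$, whence $a(S)\le K$.

Conversely, if $a(S)\le K$, deliver $(0,(q+1)a_i)$ to $i\in S$ and $(a_i,qa_i)$ to $i\notin S$. The loads $A-a(S)$ and $qA+a(S)$ are at most $C$ and sum to at most $B_0$. Every visit at time $1$ fills the storage. The visit at time $2$ raises the inventory to $(q+1)a_i$, which lies between $r_{i2}$ and $U_i$ and equals $U_i$ under the OU policy. The plan is therefore feasible, and the case $S=\emptyset$ serves as the incumbent.

## 5. Conclusions

The four assignment problems are hard for a common reason: cancelling a visit saves transportation cost and uses vehicle capacity in a later period. Two periods suffice to turn this trade-off into an arbitrary knapsack problem. In our instances a route through a set $V$ of customers costs $2p(V)$ in any order, so the savings in the objective are exact even when adjacent customers are removed. Like the original reductions, ours establishes NP-hardness in the ordinary sense and does not address strong NP-hardness.

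## References

Akbalik, A., B. Penz, C. Rapine. 2015. Multi-item uncapacitated lot sizing problem with inventory bounds. *Optim. Lett.* **9**(1) 143–154.

Archetti, C., L. Bertazzi, A. Hertz, M. G. Speranza. 2012. A hybrid heuristic for an inventory routing problem. *INFORMS J. Comput.* **24**(1) 101–116.

Baller, A. C., M. van Ee, M. Hoogeboom, L. Stougie. 2020. Complexity of inventory routing problems when routing is easy. *Networks* **75**(2) 113–123.

Bell, W. J., L. M. Dalberto, M. L. Fisher, A. J. Greenfield, R. Jaikumar, P. Kedia, R. G. Mack, P. J. Prutzman. 1983. Improving the distribution of industrial gases with an on-line computerized routing and scheduling optimizer. *Interfaces* **13**(6) 4–23.

Bitran, G. R., H. H. Yanasse. 1982. Computational complexity of the capacitated lot size problem. *Management Sci.* **28**(10) 1174–1186.

Bosman, T., M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi, L. Stougie. 2017. Approximation algorithms for replenishment problems with fixed turnover times. arXiv:1712.05218.

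Coelho, L. C., J.-F. Cordeau, G. Laporte. 2014. Thirty years of inventory routing. *Transportation Sci.* **48**(1) 1–19.

Florian, M., J. K. Lenstra, A. H. G. Rinnooy Kan. 1980. Deterministic production planning: Algorithms and complexity. *Management Sci.* **26**(7) 669–679.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, New York.

Jiao, Y., R. Ravi. 2019. Inventory routing problem with facility location. arXiv:1905.00148.

Karp, R. M. 1972. Reducibility among combinatorial problems. R. E. Miller, J. W. Thatcher, eds. *Complexity of Computer Computations*. Plenum Press, New York, 85–103.
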